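# Convergence of Nonelitist Evolutionary Algorithms: Weaker Conditions and Sharp Thresholds for Ranking Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Leung, Duan, Xu, and Wong gave a sufficient condition for an abstract evolutionary algorithm (AEA) to hold an optimum with probability tending to one. It requires the selection intensity to tend to one and the optimum to be reachable in one step. We prove a theorem that contains their condition and needs neither requirement. We then prove a converse for mutation-only algorithms with comparison-based selection, which shows that the theorem is sharp in two settings. First, for ranking selection with a fixed population, bitwise mutation, and monotone schedules, we obtain an explicit necessary and sufficient condition for convergence on every fitness function. Second, consider a fixed tournament or linear ranking rule, with mutation along any finite connected graph of diameter $D\ge2$ at a slowly and regularly decreasing rate $p_t$. Among populations of size $O(\ln(1/p_t))$, the critical size is $(D-1)\kappa^{-1}\ln(1/p_t)$, where $\kappa$ depends only on the selection rule. Above this size we determine the exact exponent of the worst-case failure probability.**

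***Index Terms*—Critical population size, erosion rate, genetic algorithm, nonelitist selection, ranking selection.**

## I. Introduction

A nonelitist evolutionary algorithm keeps no protected copy of its best individual. It can find an optimum and lose it again. Whether it converges depends on the relative frequency of these two events.

Leung, Duan, Xu, and Wong [1] made this precise for their abstract evolutionary algorithm (AEA). Let $I_t$ be its selection intensity, $S_t$ its scattering rate, and $A_t$ its aggregating rate. Their main result [1, Theorem 3.1] assumes a positive lower bound on the selection pressure, together with

$$\frac{1-I_t(1-S_t)}{A_t}\to0,\qquad \sum_tA_t=\infty. \tag{1}$$

It concludes that the population contains an optimum with probability tending to one.

This leaves three problems. Condition (1) forces $I_t\to1$, which excludes fixed linear ranking and fixed-size tournaments drawn with replacement. It requires full one-step connectivity, whose removal is posed as a problem in [1, Section V]. Finally, it is only sufficient. For example, [1] derives the condition $N>L$ on the population size $N$ and the string length $L$, and remarks without proof that it appears necessary.

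Other work on these questions follows three main approaches.

The Markov chain approach shows that the canonical genetic algorithm (GA) with constant parameters does not converge [2]. It also provides general necessary and sufficient conditions [3], but these do not by themselves identify the admissible operator schedules.

In the annealing approach, mutation vanishes while the population size stays fixed. Cerf [4] proved convergence above a critical population size when the selection pressure grows without bound, and gave upper bounds on that size. François [5] and Schmitt [6] obtained further sufficient conditions for particular algorithms.

The third approach keeps the operators fixed and uses a large population. Level-based theorems [7], [8] bound the first hitting time of an optimum when the population exceeds a large multiple of the logarithm of that bound. A sharp logarithmic threshold is known for the runtime of the $(1,\lambda)$ algorithm on OneMax [9]. Closest to our estimates, Cerf [10], [11] measured the persistence of the best individuals by large deviations of a binomial chain. These works do not determine which time-dependent schedules converge on every fitness function.

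The main points of the present paper are as follows.

- The numerator in (1) is replaced by an *erosion rate*, built from products of one-step probabilities, and the optimum may be reached in several steps. Condition (1) is a special case (Theorem 3.1).
- A converse is proved for mutation-only algorithms with comparison-based selection and a decreasing mutation rate. For a fixed population, under a mild takeover assumption, it shows that $N>L$ is necessary (Theorem 3.3).
- For mutation-only ranking GAs with a fixed population, bitwise mutation, and monotone schedules, the new condition is necessary and sufficient (Theorem 4.1).
- For mutation-only GAs with a fixed ranking rule, regular schedules, and logarithmic populations, we find the critical population size with its exact constant, and the exact exponent of the failure probability (Theorem 4.3). Mutation may be purely local.

Decomposing a rare event into a path of unlikely steps is a standard idea of Freidlin–Wentzell theory [12], brought to GAs by Cerf. Our constant $\kappa$ is a quasi-potential of the kind used in [10] and [11]. The converse uses the familiar device of two instances that an algorithm cannot tell apart. To our knowledge, the resulting criteria and thresholds are new.

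Section II defines the model and its parameters. Section III proves the general theorems, and Section IV applies them to GAs. Section V concludes.

## II. The Abstract Evolutionary Algorithm

### A. Optimization Problem

We maximize a fitness function $g$ on a discrete space $\Omega$. As in [1], a nonempty set $B\subseteq\Omega$ is *satisfactory* if each of its points is strictly fitter than each point outside it.

A population $X$ is a tuple of points, and $|X\cap B|$ counts with multiplicity. The *uniform* population consisting of copies of $x$ is written $\bar x$.

### B. The Model and Its Characteristic Parameters

*Definition 2.1 (AEA):* An AEA is a Markov chain $X^{(t)}\in\Omega^{N_t}$ of the form

$$X^{(t+1)}=E(t)\circ S(t)\big(X^{(t)}\big).$$

The random selection operator $S(t)$ returns $N_{t+1}$ members of its argument, with repetition allowed. The random evolution operator $E(t)$ maps $\Omega^{N_{t+1}}$ into itself. The sizes $N_t$ are deterministic, and the initial distribution is arbitrary.

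No other axiom of [1] is imposed. The step from $t$ to $t+1$ is called generation $t$, and $\mathcal F_t$ is the history up to time $t$. The bounds defined below need hold only from some time on, and our estimates then apply from that time on.

*Definition 2.2 (Height, Slip Rates, and Recovery Time):* Fix a satisfactory set $B$ and an integer $m\ge1$. A *height* is a function $J_t\in\{0,\dots,m\}$ of $X^{(t)}$ that equals $0$ whenever $X^{(t)}\cap B=\emptyset$.

*Slip rates* are numbers $\ell_t(i,j)$, for $0\le j<i\le m$, such that

$$P[J_{t+1}\le j\mid\mathcal F_t]\le\ell_t(i,j)\quad\text{on }\{J_t\ge i\}.$$

Let $\theta_t=\min\{u\ge t:J_u\in\{0,m\}\}$. A *recovery time* is a nondecreasing sequence $T_t\ge1$ with $\mathbb E[\theta_t-t\mid\mathcal F_t]\le T_t$.

*Definition 2.3 (Erosion Rate and Aggregating Rate):* Put $\ell_t^*(i,j)=\sup_{u>t}T_u\ell_u(i,j)$. The *erosion rate* is

$$\Pi_t=\sum_{m=i_0>i_1>\dots>i_n=0}\ell_t(i_0,i_1)\prod_{\nu=1}^{n-1}\ell_t^*(i_\nu,i_{\nu+1}),$$

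where the sum runs over decreasing sequences of all lengths $n\ge1$.

An *aggregating rate* with nondecreasing integer *delay* $r_t\ge1$ is a sequence $A_t\in[0,1]$ such that

$$P[J_u=m\text{ for some }u\in[t,t+r_t]\mid\mathcal F_t]\ge A_t.$$

*Definition 2.4 (Takeover Bound):* A *takeover bound* is a nondecreasing sequence of integers $R_t\ge\max\{2,N_t\}$ with the following property. Start from any population at time $t$ and apply selection alone for $R_t$ generations. With probability at least $1/R_t$, every remaining individual has the highest fitness present in the starting population.

### C. Convergence Definitions

*Definition 2.5 [1]:* An AEA is *quasi-convergent* if $P[X^{(t)}\cap B\neq\emptyset]\to1$ for every satisfactory $B$. It is *convergent* if $P[X^{(t)}\subseteq B]\to1$ for every satisfactory $B$.

*Definition 2.6:* For sequences $a_t\ge0$ and $b_t\in[0,1]$, we write $a\prec b$ if

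$$\sup\Big\{\sum_{u=s}^ta_u:\ t\ge s,\ \sum_{u=s}^tb_u\le1\Big\}\to0\qquad(s\to\infty).$$

The relation $a_t=o(b_t)$ implies $a\prec b$. By splitting intervals, the bound $1$ may be replaced by any larger constant. If $b_t\to0$, it may be replaced by any positive constant.

## III. Global Convergence for AEAs

### A. Quasi-Convergence

We need two elementary lemmas.

*Lemma 3.1:* Let $G_u\in\mathcal F_u$ be events and let $r\ge1$. Suppose that $P[G_u\cup\dots\cup G_{u+r}\mid\mathcal F_u]\ge a_u$ for $s\le u\le t-r$. Then, given $\mathcal F_s$, the probability that none of $G_s,\dots,G_t$ occurs is at most

$$\exp\Big(-\frac1r\sum_{u=s}^{t-r}a_u\Big).$$

*Proof:* Some residue class modulo $r$ carries at least a fraction $1/r$ of the sum. Condition successively at the times in that class, and use $1-a\le e^{-a}$. □

*Lemma 3.2:* On $\{J_t=m\}$, the conditional probability that the height reaches $0$ before it again equals $m$ is at most $\Pi_t$.

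*Proof:* On the event in question, list the successive strict minima of the height after time $t$:

$$m>i_1=J_{t+1}>i_2>\dots>i_n=0.$$

The first value has probability at most $\ell_t(m,i_1)$.

Suppose a minimum $i\ge1$ is attained at time $u>t$. For the next minimum to equal $j$ and occur at time $v+1$, before a return to $m$, we need $\theta_u>v$, $J_v\ge i$, and $J_{v+1}\le j$. Summed over $v$, the conditional probability of this is at most

$$\sum_{v\ge u}P[\theta_u>v\mid\mathcal F_u]\,\ell_v(i,j)\le T_u\sup_{v\ge u}\ell_v(i,j)\le\ell_t^*(i,j).$$

Multiply these bounds and sum over the possible lists. □

*Theorem 3.1 (Quasi-convergence):* For every satisfactory set $B$, every height, and all $s<t$,

$$P[X^{(t)}\cap B=\emptyset]\le\exp\Big(-\frac1{r_t}\sum_{u=s}^{t-r_t}A_u\Big)+\sum_{u=s}^{t-1}\Pi_u. \tag{2}$$

In particular, an AEA is quasi-convergent if each satisfactory set admits a height and parameters with bounded delay such that

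1. $\Pi\prec A$;
2. $\sum_tA_t=\infty$.

*Proof:* By Lemma 3.1, the first term of (2) bounds the probability that the height never equals $m$ during $[s,t]$. Otherwise, if $J_t=0$, there is a last time $u\in[s,t-1]$ with $J_u=m$. The event of Lemma 3.2 then occurs at $u$. A union bound gives (2).

A bounded delay is eventually a constant $r$. Fix $K>0$. For large $t$, condition 2 provides a largest $s$ with $\sum_{u=s}^{t-r}A_u\ge K$. This $s$ tends to infinity with $t$, and $\sum_{u=s}^tA_u\le K+r+1$. By condition 1, the upper limit of (2) is at most $e^{-K/r}$. Let $K\to\infty$. □

*Remark 3.1:* Take $m=r_t=1$, with $J_t=1$ exactly when $X^{(t)}$ meets $B$. Up to a shift of the time index, estimates (4) and (10) of [1] show that the aggregating rate of [1] is admissible here, and that we may take

$$\Pi_t=\ell_t(1,0)=1-I_t(1-S_t).$$

Thus (1) implies conditions 1 and 2.

Condition (1) charges every generation with the risk faced by a population that has a single good individual. A finer height also accounts for the improbability of reaching such a population. The delay removes the need for full connectivity.

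Theorem 3.1 does not use the factorization into $S(t)$ and $E(t)$, so it holds for any random sequence of populations.

### B. Convergence

*Theorem 3.2 (Convergence):* Suppose an AEA has takeover bound $R_t$, and $E(u)$ changes its argument with probability at most $\sigma_u$. For every integer $n\ge1$ with $nR_t\le t$,

$$P[X^{(t)}\not\subseteq B]\le P[X^{(t)}\cap B=\emptyset]+e^{-n/R_t}+\sum_{u=t-nR_t}^{t-1}\sigma_u. \tag{3}$$

In particular, if $R_t$ is bounded and $\sigma_t\to0$, quasi-convergence implies convergence.

*Proof:* From time $t-nR_t$, couple the AEA with a run that applies selection alone. The last term of (3) bounds the probability that the two runs separate.

In the second run, each block of $R_t$ generations makes all fitness values equal with conditional probability at least $1/R_t$. Selection preserves this property. A population with equal fitness values is either contained in $B$ or disjoint from it. □

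### C. Necessity

*Definition 3.1 (Graph Mutation and Comparison-Based Selection):* Let $\Omega$ be a finite connected undirected graph with distance $d$ and diameter $D\ge2$. Let $p_t\in(0,1/2]$ be nonincreasing and tend to zero.

*Graph mutation* replaces each individual $x$, independently, by a point $x'$ whose law does not depend on $g$. For a constant $\Theta\ge1$, this law satisfies

$$P[d(x,x')\ge j]\le\Theta p_t^{\,j}\quad(1\le j\le D),\qquad P[x'=y]\ge p_t/\Theta\quad\text{if }d(x,y)=1. \tag{4}$$

Selection is *comparison-based* if the law of $S(t)(X)$ depends on $g$ only through the order relations among the fitness values of the members of $X$.

On $\{0,1\}^L$, bitwise mutation with rate $p_t$ satisfies (4) with $D=L$. So does the local operator that flips one uniformly chosen bit with probability $p_t$.

For the rest of this section, $E(t)$ is graph mutation and selection is comparison-based. We assume a takeover bound $R_t$ valid for all fitness functions.

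Choose $x^*$ and $y^*$ at distance $D$. Let the *trap function* $f$ be injective, maximal at $x^*$, and such that among the other points, those closer to $y^*$ are fitter. Then $y^*$ is second best. Let $f'$ be obtained by exchanging the values at $x^*$ and $y^*$. The AEA behaves identically on $f$ and $f'$ until its population contains both points.

Let $\pi_u$ be the probability that the AEA on $f$, started from $\bar x^*$ at time $u$, lacks $x^*$ at some time in $[u,u+R_u]$.

Call an interval $[s,t]$ with $s<t$ *short* if

$$(4\Theta R_t^3)^D\sum_{u=s}^{t-1}p_u^D\le1. \tag{5}$$

In the next two lemmas we write $R=R_t$. On a short interval, $p_s\le1/(4\Theta R^3)$.

*Lemma 3.3:* Suppose the AEA is convergent on $f'$. Then, for all large $s$ and every short interval $[s,t]$,

$$P_f[x^*\notin X^{(t)}]\ge\tfrac12\,P_f[X^{(u)}=\bar y^*\text{ for some }u\in[s,t]].$$

*Proof:* Start from a uniform population at any time in $[s,t]$. We first show that $x^*$ and $y^*$ coexist by time $t$ with probability at most $1/4$.

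Call the sum of the mutation distances in a generation its *displacement*. By (4), generation $v<t$ has displacement at least $j\le D$ with conditional probability at most $(\Theta Rp_v)^j$. Indeed, there are at most $R^j$ ways to distribute $j$ units among the individuals.

The distance between two individuals is at most the total displacement since the population was last uniform. To see this, follow their two lineages back until they merge or reach that time. Coexistence therefore requires total displacement at least $D$ after some time $u$ with a uniform population, and before the next such time.

Fix $u$. Generation $u$ itself must contain a mutation. After each generation with a mutation, count the further generations up to the next mutation, the next uniform population, or time $t$, whichever comes first. By coupling with selection alone and using Definition 2.4, this count has conditional mean at most $R^2$. Hence the probability that the next mutation comes first, in a generation of displacement at least $j$, is at most

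$$R^2(\Theta Rp_u)^j\le(\Theta R^3p_u)^j.$$

There are $2^{D-1}$ ways to write $D$ as an ordered sum of positive integers. The coexistence probability is therefore at most

$$2^{D-1}(\Theta R^3)^D\sum_{u=s}^{t-1}p_u^D\le\tfrac14.$$

Now take $s$ so large that $P_{f'}[X^{(u)}=\bar y^*]\ge4/5$ for all $u\ge s$. Then

$$P_{f'}[X^{(t)}\ne\bar y^*\mid X^{(u)}=\bar y^*]\le\tfrac14\qquad(s\le u\le t).$$

Couple the runs on $f$ and $f'$ from $\bar y^*$ at time $u$, so that they agree until coexistence. The run on $f$ is at $\bar y^*$ at time $t$ with probability at least $1/2$. Apply this at the first visit to $\bar y^*$ in $[s,t]$. □

*Lemma 3.4:* There is a constant $C$, depending only on $D$ and $\Theta$, with the following property. Let $[s,t]$ be short, and let $s'\in[s,t]$ satisfy $\sum_{u=s'}^{t-1}p_u\ge3D+1$. From any population at time $s$, the AEA on $f$ visits $\bar y^*$ by time $t$ with probability at least

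$$R^{-C}\min\Big\{1,\sum_{u=s+R}^{s'-R}\pi_u\Big\}.$$

*Proof:* Call $R$ generations without mutation a *sweep* if they end in the uniform population of the fittest starting individual. Within $[s,t]$, a sweep has probability at least $1/R-\Theta R^2p_s\ge1/(2R)$.

Thus, from any population at a time $u\in[s,s'-2R]$, the point $x^*$ is absent at some time in $[u,u+2R]$ with probability at least $\pi_{u+R}/(2R)$. Write $\Sigma$ for the sum in the statement. By Lemma 3.1, $x^*$ is absent at some time in $[s,s']$ with probability at least

$$1-e^{-\Sigma/(4R^2)}\ge\frac{\min\{1,\Sigma\}}{8R^2}.$$

A sweep from the first such time produces $\bar z$ with $z\ne x^*$.

If $z\ne y^*$, choose a neighbor $z'$ closer to $y^*$. Then $z'\neq x^*$ and $f(z')>f(z)$. From $\bar z$, generation $u$ contains a mutation with probability between $p_u/\Theta$ and $N_{u+1}\Theta p_u$. It contains exactly one mutation, leading to $z'$, with probability at least $N_{u+1}p_u/(2\Theta)$.

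Take the shortest following stretch over which $\sum p_u\ge1$. With probability at least $(1-e^{-1/\Theta})/(2\Theta^2)$, the first generation with a mutation lies in this stretch and is of the desired kind. A sweep then produces $\bar z'$.

At most $D$ repetitions lead to $\bar y^*$. Each stretch contributes at most $2$ to $\sum p_u$, and each sweep at most $1$. The construction therefore ends by time $t$. Multiplying the probabilities and using $R\ge2$ proves the lemma. □

*Theorem 3.3 (Necessity):* Consider an AEA with graph mutation, comparison-based selection, and a constant takeover bound $R$. If it is quasi-convergent on every injective fitness function, then

$$\sum_tp_t^D=\infty\qquad\text{and}\qquad\pi\prec p^D.$$

If its population size is a constant $N$, then $N>D$.

*Proof:* Theorem 3.2 with $\sigma_t=\Theta Rp_t$ shows that the AEA is convergent on $f'$. Hence Lemma 3.3 applies.

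Suppose $\sum p_t^D<\infty$. For large $s$, every interval $[s,t]$ is short. Also $P_f[X^{(s)}=\bar y^*]>0$, because in each of the preceding $D$ generations every individual can move one step toward $y^*$, or stay there. By Lemma 3.3, $P_f[x^*\notin X^{(t)}]$ is bounded away from zero. This is a contradiction.

Next let $\beta=(4\Theta R^3)^{-D}$, and take any interval $[s,v]$ with $\sum_{u=s}^vp_u^D\le\beta/2$. Put $s'=v+R$, and let $t$ be least with $\sum_{u=s'}^{t-1}p_u\ge3D+1$. Since

$$\sum_{u=v+1}^{t-1}p_u^D\le(R+3D+2)\,p_s^{D-1}\to0,$$

the interval $[s,t]$ is short for large $s$. The two lemmas give

$$P_f[x^*\notin X^{(t)}]\ge\tfrac12R^{-C}\min\Big\{1,\sum_{u=s}^v\pi_u\Big\}.$$

The left side tends to zero as $s\to\infty$, uniformly in $v$. Hence $\pi\prec p^D$.

Finally, all $N$ individuals can mutate at once, so $\pi_t\ge(p_t/\Theta)^N$. If $N\le D$, this contradicts the two conditions just proved. □

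*Remark 3.2:* For bitwise mutation, Theorem 3.3 proves that the condition $N>L$ of [1] is necessary within this class of algorithms. It makes no assertion about crossover, or about selection that uses numerical fitness values.

## IV. Examples and Applications

### A. Selection Operators

*Example 4.1 (Ranking Selection):* Sort the population by fitness, breaking ties by position. Draw each parent independently, with probabilities that depend only on rank and are at least as large for better ranks. Let $\epsilon_t(j)$ be the probability of drawing one of the $j$ lowest ranks, with $\epsilon_t(0)=0$. This operator is comparison-based.

*Example 4.2 (Fixed Ranking Rules):* A *selection curve* is a continuous nondecreasing function $\psi$ on $[0,1]$ with $\psi(1)=1$ and

$$cy^k\le\psi(y)\le y-\delta y(1-y) \tag{6}$$

for constants $c,\delta\in(0,1]$ and $k\ge1$.

A convex selection curve defines ranking selection at every population size, through $\epsilon_t(j)=\psi(j/N_t)$. Each rank is then drawn with probability at least $cN_t^{-k}$. Tournaments of size $k\ge2$ drawn with replacement have $\psi(y)=y^k$. Linear ranking has $\psi(y)=y-\delta y(1-y)$.

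*Definition 4.1 (Selection Barrier):* For $0<q<1$ and $q\le z\le1$, let

$$H(z\mid q)=z\ln\frac zq+(1-z)\ln\frac{1-z}{1-q}.$$

For a selection curve $\psi$ and $0<y<1$, let

$$V(y)=\inf\Big\{\sum_{i=1}^nH\big(y_i\mid\psi(y_{i-1})\big):\ n\ge1,\ y=y_0<y_1<\dots<y_n=1\Big\}.$$

The *selection barrier* of $\psi$ is $\kappa=\lim_{y\downarrow0}V(y)$.

*Lemma 4.1:* The function $V$ is nonincreasing, and $\delta\le\kappa<\infty$.

*Proof:* Given a path from $y<y'$, replace all its points not exceeding $y'$ by the single point $y'$. This does not raise the cost, since $H(z\mid q)$ decreases in $q\le z$. So $V$ is nonincreasing.

We have $H(z\mid q)\le z\ln(1/q)$. By (6), the paths $2^{-n},\dots,1/2,1$ therefore have bounded cost, and $\kappa<\infty$.

For the lower bound, let $F(y)=(e^{\delta y}-1)/(e^\delta-1)$. Since $F''\le2\delta$, we have $F(y)\ge y-\delta y(1-y)\ge\psi(y)$. The variational formula for relative entropy gives

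$$H(z\mid\psi(y))\ge\delta z-\ln\big(1+\psi(y)(e^\delta-1)\big)\ge\delta(z-y).$$

Hence $V(y)\ge\delta(1-y)$. □

We shall use the Chernoff bound and Cramér's theorem for binomial variables [13]. For fixed $0<q<z\le1$ and $\varepsilon>0$, there is $c'>0$ such that, for all $N\ge1$,

$$c'e^{-N(H(z\mid q)+\varepsilon)}\le P[\mathrm{Bin}(N,q)\ge zN]\le e^{-NH(z\mid q)}. \tag{7}$$

### B. Genetic Algorithms with a Fixed Population

*Theorem 4.1:* Consider the GA on $\{0,1\}^L$, $L\ge2$, with constant population size $N\ge2$, ranking selection, bitwise mutation, and no crossover. Suppose that $p_t\in(0,1/2]$ decreases to zero and that each $\epsilon_t(j)$ is nonincreasing in $t$. Put

$$W_t=\max_{0=j_0<j_1<\dots<j_n=N}\ \prod_{i=1}^n\big(p_t+\epsilon_t(j_{i-1})\big)^{j_i}.$$

The following are equivalent:

1. the GA is convergent on every fitness function;
2. the GA is quasi-convergent on every fitness function;
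3. $\sum_tp_t^L=\infty$ and $W\prec p^L$.

*Proof:* The best rank is drawn with probability at least $1/N$, so $R=N^N$ is a takeover bound. By Theorem 3.2, statements 1 and 2 are equivalent.

Assume statement 3. Use the height $J_t=|X^{(t)}\cap B|$, with $m=N$. If at most $a$ individuals lie outside $B$, each offspring lies outside $B$ with probability at most $\epsilon_t(a)+Lp_t$. Thus, for $a<b$, we may take

$$\ell_t(N-a,N-b)=2^N\big(\epsilon_t(a)+Lp_t\big)^b.$$

These rates are nonincreasing in $t$.

With probability at least $c_0=(2^{-L}/N)^N$, all offspring are unmutated copies of the best individual. Hence $T_t=1/c_0$ is a recovery time, and $\Pi_t=O(W_t)$. One mutation reaches $B$ with probability at least $p_t^L$, so $A_t=c_0p_t^L$ is an aggregating rate with delay $2$. Theorem 3.1 gives statement 2.

Conversely, assume statement 2 and run the GA on the trap function. If at least $a$ individuals differ from $x^*$, each offspring differs from $x^*$ with probability at least

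$$\max\{p_t,\epsilon_t(a)/2\}\ge\big(p_t+\epsilon_t(a)\big)/3.$$

Start from $\bar x^*$ at time $t$ and follow a sequence attaining $W_{t+N}$. At step $i$, require the first $j_i$ offspring to differ from $x^*$. This takes at most $N$ generations, so monotonicity gives $\pi_t\ge3^{-N^2}W_{t+N}$.

Theorem 3.3 now gives statement 3. The shift by $N$ is harmless, since it changes each sum of $p_u^L$ over an interval by at most $N$. □

*Corollary 4.1 (Nonlinear Ranking):* In Theorem 4.1, let the $i$th best individual be drawn with probability proportional to $\rho_t^{\,i-1}$, where $\rho_t\in(0,1)$ is nonincreasing. Let $p_t$ be of exact order $t^{-1/L}$. The GA converges on every fitness function if and only if

$$N>L\qquad\text{and}\qquad\rho_t=o\Big(t^{-\frac{L-1}{LN(N-1)}}\Big).$$

*Proof:* For $j\ge1$, $\epsilon_t(j)$ has order $\rho_t^{N-j}$. Up to constants, each factor of $W_t$ may be replaced by the larger of its mutation term and its selection term. The first factor is a mutation term.

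Let $p_t^j$ be the last mutation term in such a product, and discard the earlier factors. For $a<b\le N$,

$$(N-a)b+(N-b)N\ge(N-a)N.$$

Applying this repeatedly from the end shows that the later factors have product at most $\rho_t^{N(N-j)}$. A single step from $j$ to $N$ attains this value. Therefore $W_t$ has order

$$\max_{1\le j\le N}p_t^j\rho_t^{N(N-j)}=p_t\max\{p_t,\rho_t^N\}^{N-1}.$$

Since $W_t$ is nonincreasing, the intervals $[t/2,t]$ show that $W\prec p^L$ is equivalent to $W_t=o(1/t)$. This is the stated condition. □

*Remark 4.1:* For the same selection rule and mutation schedule, [1, Theorem 4.2] requires $\rho_t=o(1/t)$. In the absence of crossover, Corollary 4.1 replaces this by the exact condition.

### C. Genetic Algorithms with a Fixed Selection Rule

We now fix a selection curve with barrier $\kappa$ and let the population size vary. Mutation is any graph mutation. We assume that, for some $a<1/D$,

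$$p_t\ge t^{-a}\ \text{ for large }t,\qquad\frac{\ln p_{2t}}{\ln p_t}\to1,\qquad N_t=O\big(\ln(1/p_t)\big). \tag{8}$$

For example, the rates $t^{-a}$ and $1/\ln t$ are allowed. The sizes $N_t$ need not be monotone. Under (8), $p_u=p_t^{1+o(1)}$ uniformly for $u\in[t/2,2t]$. Put

$$b_-=\liminf_t\frac{\kappa N_t}{\ln(1/p_t)},\qquad b_+=\limsup_t\frac{\kappa N_t}{\ln(1/p_t)}.$$

The upper bound holds for a class wider than ranking selection.

*Theorem 4.2:* Assume (8), and let $B$ be satisfactory. Suppose that, given $X^{(t)}$, the offspring are produced independently. Each is the graph mutation of an intermediate individual that

1. lies outside $B$ with probability at most $\psi(y)$, where $y$ is the fraction of $X^{(t)}$ outside $B$;
2. equals any given member of $X^{(t)}$ with probability at least $cN_t^{-k}$.

If $b_->D-1$, then

$$P[X^{(t)}\cap B=\emptyset]\le p_t^{\,b_--D+1-o(1)}.$$

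*Proof:* Let $\gamma_t$ be the fraction of $X^{(t)}$ in $B$. Use the height $J_t=\lfloor m\gamma_t\rfloor$, where the constant $m$ is chosen in Step 3.

*Step 1: Takeover.* Put $R_t=\lceil C_1\ln^2(1/p_t)\rceil$. For large $t$ we have $R_t\le t$, and the population sizes on $[t,2t]$ are at most some $\bar N=O(\ln(1/p_t))$.

Suppress mutation, start with $\gamma_t>0$, and stop when $\gamma$ reaches $0$ or $1$. Before stopping, (6) shows that $\gamma$ has drift at least

$$\delta\gamma(1-\gamma)\ge\delta/(2\bar N).$$

The probability of not stopping within $R_t$ generations is therefore at most $2\bar N/(\delta R_t)$. The stopped process has mean at least $1/\bar N$. Hence it reaches the absorbing value $1$ within $R_t$ generations with probability at least

$$\frac1{\bar N}-\frac{2\bar N}{\delta R_t}\ge\frac1{R_t},$$

provided $C_1$ is large. Restoring mutation costs at most $\Theta\bar NR_tp_t$, which leaves at least $1/(2R_t)$ for large $t$.

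*Step 2: Recovery and aggregation.* By Step 1 and Lemma 3.1,

$$P[\theta_t>v\mid\mathcal F_t]\le\exp\Big(\frac12-\frac{v-t}{2R_v^2}\Big).$$

The sum over $t\le v\le2t$ is $O(R_{2t}^2)$. The sum over $v>2t$ is $O(1)$, because $R_v=O(\ln^2v)$. Thus $T_t=C_2\ln^4(1/p_t)$ is a recovery time for a suitable $C_2$.

From any individual there is a path of length at most $D$ to $B$. In each generation, let the first offspring copy the current point of this path and mutate to the next point. By assumption 2 and (4), each step has probability at least $p_t^{1+o(1)}$. Following this by Step 1 gives

$$A_t=p_t^{D+o(1)},\qquad r_t=D+R_{t+D}. \tag{9}$$

*Step 3: Erosion.* Fix $\varepsilon\in(0,1)$. Choose $\eta\in(0,1/2)$ such that

$$V(\eta)-\ln\frac1{\psi(1-\eta)}\ge(1-\varepsilon)\kappa.$$

The function $H(z\mid\psi(y))$ is continuous and positive on the compact set $\eta\le y\le1-\eta$, $y\le z\le1$. Hence, for large $m\ge1/\eta$ and small $\sigma>0$, throughout that set we have $z-1/m>\psi(y)+\sigma$ and

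$$H\big(z-1/m\mid\psi(y)+\sigma\big)\ge(1-\varepsilon)H\big(z\mid\psi(y)\big). \tag{10}$$

Fix such an $m$ and write $y_i=1-i/m$. Decrease $\sigma$ so that $\psi(y_i)+\sigma<y_i$ for $0<i<m$.

For large $t$ we have $\Theta p_t\le\sigma$. By (7), for $0\le j<i<m$ we may take

$$\ell_t(i,j)=e^{-N_{t+1}h(i,j)},\qquad h(i,j)=H\big(y_j-1/m\mid\psi(y_i)+\sigma\big)>0.$$

Since $p_t$ is nonincreasing, it follows that

$$\ell_t^*(i,j)\le p_t^{\,b_-h(i,j)/\kappa-o(1)}.$$

At height $m$, only mutation can create an individual outside $B$. With $N=N_{t+1}$, we may therefore take

$$\ell_t(m,m-1)=N\Theta p_t,\qquad\ell_t(m,j)=2^N(\Theta p_t)^{N/m}\quad(j\le m-2).$$

Because $N\to\infty$, the second quantity is eventually smaller than every fixed power of $p_t$. In $\Pi_t$ we need consider only sequences with $i_1=m-1$.

Such a sequence gives an increasing path from $1/m$ to $1$. Delete its points after the first one exceeding $1-\eta$. Replace all its points not exceeding $\eta$ by the single point $\eta$. Neither change increases the sum of the terms $H(z-1/m\mid\psi(y)+\sigma)$.

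Inequality (10) applies to every remaining step. The shortened path can be completed to $1$ at cost at most $\ln(1/\psi(1-\eta))$. Therefore

$$\sum_{\nu\ge1}h(i_\nu,i_{\nu+1})\ge(1-\varepsilon)^2\kappa.$$

There are at most $2^m$ sequences, so

$$\Pi_t\le p_t^{\,1+(1-\varepsilon)^2b_--o(1)}. \tag{11}$$

*Step 4: Conclusion.* Take $\varepsilon$ so small that $a(D+\varepsilon)<1$. Apply (2) with $t-s=\lceil p_t^{-D-\varepsilon}\rceil$, which is at most $t/2$ for large $t$. By (9) and (11),

$$P[X^{(t)}\cap B=\emptyset]\le\exp\big(-p_t^{-\varepsilon+o(1)}\big)+p_t^{\,1+(1-\varepsilon)^2b_--D-\varepsilon-o(1)}.$$

Let $\varepsilon\to0$. □

For ranking selection, both the threshold and the exponent are exact.

*Theorem 4.3 (Critical Population Size):* Consider the GA with the ranking selection of a fixed convex selection curve, graph mutation, and no crossover. Assume (8).

1. If $b_->D-1$, the GA is convergent on every fitness function.
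2. If $b_+<D-1$, there is an injective fitness function on which it is not quasi-convergent.
3. If $b_-=b_+=b>D-1$, then
$$\max_gP_g[X^{(t)}\text{ contains no optimum}]=p_t^{\,b-D+1+o(1)}.$$

*Proof:* Apply Step 1 above to the set of points at least as fit as the best individual present. This shows that $R_t$ is a takeover bound. Taking $n=R_t^2$ in (3) shows that quasi-convergence implies convergence.

Theorem 4.2 now gives statement 1. It also gives the upper bound in statement 3, since $\Omega$ has only finitely many orderings.

For the lower bounds, we first show that on the trap function

$$\pi_u\ge p_u^{\,1+b_++o(1)}. \tag{12}$$

Fix $\varepsilon>0$. For large $u$, the population sizes on $[u,2u]$ are at most

$$\bar N=\lceil(b_++\varepsilon)\kappa^{-1}\ln(1/p_u)\rceil.$$

Call an individual *bad* if it differs from $x^*$. If the bad fraction is at least $y$, the offspring are independently bad with probability at least $(1-\Theta p_u)\psi(y)$. Starting from $\bar x^*$, we raise the bad fraction in three stages.

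First, one mutation raises it to at least $1/\bar N$. This has probability at least $p_u/\Theta$.

Second, fix a small $\eta>0$ and put $z_i=\eta2^{-i}$ and $n=\lceil\log_2\bar N\rceil$. We pass through the lower bounds $z_n,z_{n-1},\dots,z_0=\eta$. The step from $z_{i+1}$ to $z_i$ needs at most $z_i\bar N+1$ specified offspring to be bad. This stage therefore has probability at least

$$\prod_{i=0}^{n-1}\big(cz_{i+1}^k/2\big)^{z_i\bar N+1}\ge\exp\big(-O(\eta\ln(1/\eta))\,\bar N-O(\ln^2\bar N)\big).$$

For small $\eta$ and large $u$, this is at least $e^{-\varepsilon\bar N}$.

Third, follow a fixed path from $\eta$ to $1$ of cost at most $V(\eta)+\varepsilon\le\kappa+\varepsilon$. By (7) and the continuity of $H$, this has probability at least $e^{-(\kappa+2\varepsilon)\bar N}$ for large $u$.

The three stages take $O(\ln\bar N)\le R_u$ generations. Letting $\varepsilon\to0$ proves (12).

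Now let $1<\lambda<D$. For large $t$, every interval of length $\lfloor p_t^{-\lambda}\rfloor$ inside $[t/2,t]$ is short. Apply Lemma 3.4 with $s'$ at its midpoint. From any starting population, the probability of visiting $\bar y^*$ during the interval is at least

$$p_t^{\,\max\{0,\,1+b_+-\lambda\}+o(1)}. \tag{13}$$

Suppose that $b_+<D-1$ and that the GA is quasi-convergent on $f'$. Choose $1+b_+<\lambda<\lambda'<D$. The interval of length $\lfloor p_t^{-\lambda'}\rfloor$ ending at $t$ lies in $[t/2,t]$ by (8), and is short. It contains $p_t^{-(\lambda'-\lambda)+o(1)}$ consecutive intervals to which (13) applies. Hence $\bar y^*$ is visited with probability tending to one. Lemma 3.3 gives

$$\liminf_tP_f[x^*\notin X^{(t)}]\ge\tfrac12.$$

The GA thus fails on $f$ or on $f'$, which proves statement 2.

In statement 3, the GA converges on $f'$ by statement 1. Lemma 3.3 and (13) give

$$P_f[x^*\notin X^{(t)}]\ge p_t^{\,1+b-\lambda+o(1)}.$$

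Let $\lambda\uparrow D$. □

*Remark 4.2:* On $\{0,1\}^L$ with $p_t=t^{-a}$ and $0<a<1/L$, the critical size is $a(L-1)\kappa^{-1}\ln t$. It is the same for one-bit mutation and for bitwise mutation. Condition (1) covers neither algorithm, since the selection intensity does not tend to one.

*Example 4.3 (Persistent Noise):* Use binary tournaments with independent noisy comparisons. Suppose a member of $B$ beats a nonmember with probability at least $(1+\delta)/2$. Under (8), Theorem 4.2 applies with $\psi(y)=y-\delta y(1-y)$ and $k=2$. By Lemma 4.1, $P[X^{(t)}\cap B\ne\emptyset]\to1$ whenever

$$\liminf_t\frac{\delta N_t}{\ln(1/p_t)}>D-1.$$

The noise need not decrease, and no resampling is required. Dang and Lehre [14] showed a similar tolerance of noise for first hitting times.

*Example 4.4 (Constant Crossover Rate):* Let the optimum be unique, and let $B$ consist of it alone. Select parents by binary tournaments. With probability $p_c<1/2$, cross two independently selected parents by any rule that returns $x$ from the pair $(x,x)$. Otherwise copy one parent. Under (8), Theorem 4.2 applies with

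$$\psi(y)=y^2+p_cy^2(1-y^2),\qquad\delta=1-2p_c,\qquad c=\tfrac12,\qquad k=2.$$

## V. Conclusion

Replacing the one-step loss probability of [1] by the erosion rate removes the need for a selection intensity tending to one. Allowing a delay in the aggregating rate removes the need for full connectivity.

For the mutation-only ranking GAs of Section IV, the resulting theorem is sharp. It is exact for a fixed population with bitwise mutation and monotone schedules. It gives the exact leading constant and error exponent for a fixed selection rule under (8). In both cases, comparison-based selection can distinguish two peaks only when they are present together, so the optimum must be lost less often than such meetings occur.

Several questions remain open.

- Theorem 4.3 does not decide the boundary case $b=D-1$. That case requires estimates finer than exponential order.
- We have no converse in the presence of crossover.
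- For a fixed population with purely local mutation, selection also affects the rate of crossing fitness valleys. An exact criterion must account for this.
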